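# How Much Do Mixed Strategies Lower an Energy Barrier? Langevin Multiplicative Weights versus Log-Linear Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In a potential game, the Langevin Multiplicative Weights Update (LMWU) searches for a global optimum through mixed strategies, while log-linear learning changes one pure action at a time. At inverse temperature $\beta$, each relaxes in time $e^{\beta H+o(\beta)}$, where $H$ is the largest barrier it must cross. We determine how far apart the two barriers can be. For $N$ players with payoffs in $[0,1]$, the largest difference is $(1+o(1))\sqrt{N/2\pi}$. If the total influence of the other players on each player's incentives is at most $\kappa$, the difference is at most $10\kappa$, for any number of players and actions, and this is optimal up to the constant. In particular, the difference is bounded for potentials of bounded degree. As an application, the exponent of LMWU in polynomial portfolio management can be approximated to any fixed accuracy in time polynomial in the number of assets.

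## 1 Introduction

We study the problem
$$
\min_{x\in\Delta_1\times\dots\times\Delta_N} f(x),\qquad f(x)=\sum_{s}\Phi(s)\prod_{i=1}^N x_{is_i}, \tag{1}
$$
where $\Phi$ is the potential of a finite $N$-player game and $\Delta_i$ is the simplex of mixed strategies of player $i$. Pure Nash equilibria can trap local methods far from the optimum. The classical remedy is log-linear learning (Blume 1993), in which players take turns making noisy best responses. Feng, Wang, and Xie (2025) proposed LMWU, which instead perturbs multiplicative weights by the Brownian motion of the Shahshahani metric. Their convergence rate is expressed through an assumed log-Sobolev constant, so it does not show whether anything is gained over the classical remedy.

Something can be gained. Suppose two players pay $0$ when their binary actions agree and $1$ otherwise. To pass between the two equilibria, log-linear learning must climb to height $1$. LMWU can cross the mixed equilibrium at height $1/2$. We ask:

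> *By how much can mixed strategies lower the barriers of a potential game?*

For the minimum value the analogous question is trivial, because a point can be rounded to a pure profile without increasing $f$. A barrier requires rounding a whole path, with consecutive roundings differing in one player. Under independent rounding the potential fluctuates by about $\sqrt N$, even when all interactions are pairwise. This suggests that the advantage of LMWU grows with the number of players. We show that it does so only if the interactions also become stronger.

**Theorem 1.1 (Informal).** *At low temperature, LMWU relaxes faster than log-linear learning by a factor $e^{\beta\Gamma+o(\beta)}$ with $\Gamma\ge0$. Among $N$-player potential games with payoffs in $[0,1]$ and sensitivity at most $\kappa$, the largest $\Gamma$ is of order $\min\{\kappa,\sqrt N\}$.*

| | Discrete barrier | Continuous barrier | Compares the two | Arbitrary potentials |
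|---|:-:|:-:|:-:|:-:|
| Holley and Stroock (1988) | ✓ | ✗ | ✗ | ✓ |
| Holley, Kusuoka, and Stroock (1989) | ✗ | ✓ | ✗ | ✓ |
| Muthukrishnan, Albash, and Lidar (2016) | ✓ | ✓ | ✓ | ✗ |
| This work | ✓ | ✓ | ✓ | ✓ |

*Table 1: Earlier results on barriers.*

**Other related works.** It is classical that barriers govern low-temperature dynamics (Hajek 1988; Holley and Stroock 1988; Holley, Kusuoka, and Stroock 1989). For log-linear learning in games, see Montanari and Saberi (2010) and Auletta et al. (2016).

The closest work to our question is in quantum annealing. There, averaging over product states is known to flatten thin barriers in functions of the Hamming weight (Farhi, Goldstone, and Gutmann 2002; Reichardt 2004; Muthukrishnan, Albash, and Lidar 2016). Our examples use the same mechanism. Our main contribution is the upper bound for arbitrary potentials, of which we know no earlier version. Purification theorems (Azrieli and Shmaya 2013) and grid approximations (de Klerk, Laurent, and Parrilo 2006) round single points. Jost and Zhang (2021) relate discrete and continuous min-max problems through a different, Lovász-type extension.

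## 2 Preliminaries

Throughout, $C$ denotes a universal constant, $a\vee b=\max\{a,b\}$, and $\log_+t=0\vee\log t$.

### 2.1 Potential Games

**Profiles.** Player $i$ has a finite action set $S_i$. Put $S=\prod_iS_i$ and $X=\prod_i\Delta_i$, and identify $S$ with the vertices of $X$. Two profiles are *adjacent* if they differ in one player. A *walk* is a sequence of successively adjacent profiles. A *pure equilibrium* is a profile with no adjacent profile of smaller $\Phi$. We write $\mathbb E_x$ for expectation over a profile $Y$ with independent coordinates $Y_i\sim x_i$, so that $f(x)=\mathbb E_x\Phi$.

**Parameters.** Let $D_i^a\Phi(s)=\Phi(a,s_{-i})-\Phi(s)$, and define
$$
L=\max_{s,i,a}|D_i^a\Phi(s)|,\qquad
\kappa=\max_{s,b\in S}\ \max_i\ \sum_{j\ne i}\big|D_j^{b_j}D_i^{b_i}\Phi(s)\big|.
$$
A potential comes from a game with payoffs in $[0,1]$ exactly when $L\le1$. We call $\kappa$ the *sensitivity*. If each player interacts with at most $k$ others, then $\kappa\le2kL$. If no player can change another's payoff by more than $c/N$, then $\kappa\le2c$.

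The potential has *degree* at most $d$, where $d\ge1$, if it is a sum of terms that each depend on at most $d$ players. Pairwise interactions give $d=2$. Congestion games with polynomial costs of degree $p$ give $d=p+1$.

**Efron–Stein inequality.** For $F:S\to\mathbb R$, let $\operatorname{Var}_i$ denote variance in the $i$-th coordinate. With $Y'$ an independent copy of $Y$, put
$$
\mathcal E_x(F)=\sum_i\mathbb E_x\operatorname{Var}_iF=\sum_i\mathbb E\big(F(Y)-F(Y_i',Y_{-i})\big)_+^2 .
$$
Then $\sqrt{\mathcal E_x}$ is a seminorm, and $\operatorname{Var}_xF\le\mathcal E_x(F)$ (Boucheron, Lugosi, and Massart 2013, Theorem 3.1).

### 2.2 Barriers

**Levels.** For $F:S\to\mathbb R$, let $h_F(s,s')$ be the minimum, over walks from $s$ to $s'$, of the largest value of $F$ on the walk. For continuous $F:X\to\mathbb R$, let $m_F(x,y)$ be the corresponding infimum over continuous paths. Since $f$ is affine on the edges of $X$, we have $m_f\le h_\Phi$ on $S\times S$.

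**Critical depths.** Define
$$
H_{\rm pure}=\max_{s,s'}\big[h_\Phi(s,s')-\Phi(s)\vee\Phi(s')\big],\qquad
H(F)=\max_{x,y}\big[m_F(x,y)-F(x)\vee F(y)\big].
$$
Put $H_{\rm mix}=H(f)$ and $\Gamma=H_{\rm pure}-H_{\rm mix}$.

By concatenating paths, the second endpoint in either maximum may be fixed at any global minimizer. Moreover, successive best responses join every $x\in X$ to a pure equilibrium without increasing $f$. So for any minimizer $s^*$ of $\Phi$,
$$
H_{\rm pure}=\max_s\,[h_\Phi(s,s^*)-\Phi(s)],\qquad H_{\rm mix}=\max_s\,[m_f(s,s^*)-\Phi(s)], \tag{2}
$$
where $s$ ranges over pure equilibria.

## 3 Main Results

We first recall how barriers determine relaxation times. We then state the comparison and reduce it to five lemmas.

### 3.1 From Relaxation Times to Barriers

The Shahshahani metric on $X$ is $\|\xi\|_x^2=\sum_{i,a}\xi_{ia}^2/x_{ia}$. By LMWU we mean the diffusion from which Feng, Wang, and Xie derive their iteration, with reflection at the boundary. We do not analyze a time discretization. For an objective $F$, its stationary law is $\nu\propto e^{-\beta F}d\mathrm{Vol}$. After rescaling time by $\beta$, its relaxation time is
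$$
\tau_{\rm LMWU}=\sup_g\frac{\operatorname{Var}_\nu g}{\int\|\operatorname{grad}g\|^2\,d\nu},
$$
with the supremum over nonconstant Lipschitz $g$.

Log-linear learning picks a uniformly random player and resamples that player's action from the conditional law of $\pi\propto e^{-\beta\Phi}$. Let $\tau_{\rm LL}$ be its inverse spectral gap.

**Proposition 3.1.** *Suppose $|S|\ge2$ and $F\in C^1(X)$. Let $n=\sum_i|S_i|$ and $\Lambda=\sup\|\operatorname{grad}F\|$. For all $\beta>0$,*
$$
|\log\tau_{\rm LL}-\beta H_{\rm pure}|\le Cn,\qquad
|\log\tau_{\rm LMWU}-\beta H(F)|\le Cn\log(n+\beta\Lambda).
$$

This is the estimate of Holley, Kusuoka, and Stroock. We include a proof because $X$ has corners. Taking $F=f$ gives $\tau_{\rm LL}/\tau_{\rm LMWU}=e^{\beta\Gamma+O(\log\beta)}$ for each fixed game as $\beta\to\infty$.

### 3.2 Main Theorem

**Theorem 3.2.** *Let $\Phi$ have sensitivity $\kappa$ and degree at most $d$. For all $s,s'\in S$, the nonnegative difference $h_\Phi(s,s')-m_f(s,s')$ is at most each of the following:*

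- *(a) $10\kappa$, which is itself at most $40(d-1)^2L$;*
- *(b) $dL\left(1+\frac14\log_+\frac N{d^2}\right)$;*
- *(c) $L\min\left\{\frac12\sqrt N,\ \sqrt{N/2\pi}+CN^{1/3}\right\}$.*

*By (2), the same bounds hold for $\Gamma$.*

Thus any continuous path between pure profiles can be replaced by a sequence of unilateral deviations that climbs at most $10\kappa$ higher. None of the bounds depends on the number of actions.

**Theorem 3.3.** *Let $N$ be even. Among $N$-player games with two actions per player and $L\le1$:*

- *(a) for every $\kappa_0>0$, there is one with $\kappa\le\kappa_0$ and $\Gamma\ge\frac1{16}\min\{\kappa_0,\sqrt N\}$;*
- *(b) for every $d\ge2$, there is one of degree at most $d$ with $\Gamma\ge\frac1{240}\min\{d,\sqrt N\}$;*
- *(c) there is one with $\Gamma\ge(1-o(1))\sqrt{N/2\pi}$.*

For odd $N\ge3$, add a dummy player. The two theorems determine the worst case up to a constant factor in terms of $(\kappa,N)$, and with the exact leading constant in terms of $N$. In terms of $(d,N)$ they leave a factor $O(\min\{d,\log N\})$.

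### 3.3 Outline of Proof

The first lemma rounds a path at the cost of one Efron–Stein fluctuation.

**Lemma 3.4.** *For every $F:S\to\mathbb R$ and every continuous path $\gamma$ in $X$ between pure profiles $s$ and $s'$,*
$$
h_F(s,s')\le\max_{x\in\gamma}\Big(\mathbb E_xF+\sqrt{\mathcal E_x(F)}\Big).
$$

Since $\mathcal E_x(\Phi)\le NL^2/4$, this gives the first bound in (c). The second is proved with the lemma in the Appendix.

To remove the dependence on $N$, we use the fact that large fluctuations come with many profitable deviations, and these can pay for the fluctuations. Define the regrets and a discounted potential by
$$
r_i(z)=-\min_aD_i^a\Phi(z),\qquad R(z)=\Big(\sum_ir_i(z)^2\Big)^{1/2},\qquad\Psi=\Phi-R .
$$
We split the loss as $h_\Phi-m_f=(h_\Phi-h_\Psi)+(h_\Psi-m_f)$.

**Lemma 3.5.** *We have $\kappa\le4(d-1)^2L$. Moreover, it suffices to prove $h_\Phi(s,s')\le m_f(s,s')+10\kappa$ under the following condition:*

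$(\ast)$ *$s$ and $s'$ are pure equilibria, and both $L$ and the sensitivity are at most $\kappa$.*

**Lemma 3.6.** *Under $(\ast)$, $\ h_\Phi(s,s')\le h_\Psi(s,s')+6\kappa$.*

**Lemma 3.7.** *Under $(\ast)$, $\ \mathbb E_x\Psi+\sqrt{\mathcal E_x(\Psi)}\le f(x)+4\kappa$ for all $x\in X$.*

Lemma 3.4 with $F=\Psi$ and Lemma 3.7 give $h_\Psi\le m_f+4\kappa$. Together with Lemmas 3.5 and 3.6, this proves (a).

For (b), we penalize mixing by $v(x)=\sum_i(1-\|x_i\|_2^2)$.

**Lemma 3.8.** *If $L>0$, then for all $s,s'\in S$ and $\epsilon>0$,*
$$
m_{f+\epsilon v}(s,s')\le m_f(s,s')+\epsilon+\frac{dL}4\Big(1+\log_+\frac{4N\epsilon}{dL}\Big).
$$

The reason is that a mountain pass has only one unstable direction, while the Hessian of $f$ has trace zero in the Shahshahani metric. Together these facts limit how much mixing can occur at a mountain pass of $f+\epsilon v$.

Now $\operatorname{Var}_i\Phi\le\frac12L^2\Pr(Y_i\ne Y_i')$, so
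$$
\sqrt{\mathcal E_x(\Phi)}\le L\sqrt{v(x)/2}\le\epsilon v(x)+\frac{L^2}{8\epsilon}.
$$
Lemma 3.4 gives $h_\Phi\le m_{f+\epsilon v}+L^2/(8\epsilon)$. Lemma 3.8 with $\epsilon=L/(4d)$ then proves (b). The case $L=0$ is trivial.

## 4 Application in Portfolio Management

Theorem 3.2 also applies to single-agent LMWU with an objective that is not multilinear. Let $\Delta$ be the simplex of long-only portfolios of $n$ assets. For $F\in C^2(\Delta)$, put
$$
K=\max_{w\in\Delta}\ \max_{a,a',b,b'}\big|\nabla^2F(w)[e_a-e_{a'},e_b-e_{b'}]\big| .
$$
The polynomial loss of Feng, Wang, and Xie is
$$
F(w)=-\lambda_1\,w^\top\mathbb E\rho+\sum_{k=2}^d(-1)^k\lambda_k\,\mathbb E\big(w^\top(\rho-\mathbb E\rho)\big)^k,
$$
where $\rho$ is the vector of returns and $\lambda_k\ge0$. If every centered return has $L^d$ norm at most $\sigma$, Hölder's inequality gives $K\le4\sum_{k\ge2}k(k-1)\lambda_k\sigma^k$. This bound does not involve $n$.

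Divide the capital into $N$ equal lots. Join two portfolios in $\Delta\cap\frac1N\mathbb Z^n$ if they differ by moving one lot. Let $H_N$ be the critical depth of $F$ on this graph, defined as $H_{\rm pure}$ was.

**Corollary 4.1.** *For all $n$ and $N$, $\ |H_N-H(F)|\le11K/N$.*

The graph has at most $n^N$ vertices, and $H_N$ is found by inserting them in increasing order of $F$ and tracking components. So the exponent $H(F)$ of LMWU can be computed within $\delta$ using $n^{O(1+K/\delta)}$ evaluations and operations. This extends the grid approximation scheme of de Klerk, Laurent, and Parrilo (2006) from the minimum to the barriers. The number of lots may be far smaller than the number of assets.

*Proof.* Treat each lot as a player who chooses an asset. Put $\bar x=\frac1N\sum_ix_i$ and $\Phi(s)=F(\bar s)$. Each second difference of $\Phi$ is at most $K/N^2$ in absolute value, so $\kappa\le K/N$. Replacing $x_i$ by $e_{Y_i}$ one player at a time, Taylor's formula gives
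$$
|f(x)-F(\bar x)|\le K/(2N). \tag{3}
$$

Let $w=\bar s$ and $w'=\bar s'$ be grid portfolios. Move linearly from $s$ to $(w,\dots,w)$, follow the diagonal copy of any path from $w$ to $w'$, and move linearly to $s'$. By (3), $m_f(s,s')\le m_F(w,w')+K/(2N)$. Theorem 3.2(a) supplies a walk, and projecting it to the grid gives $H_N\le H(F)+11K/N$.

Conversely, take any $w\in\Delta$ and descend in $f$ from $(w,\dots,w)$ to a pure profile. By (3), the projected path stays at height at most $F(w)+K/N$. It ends at a grid point of value at most $F(w)+K/(2N)$. On a grid edge, $F$ exceeds the larger endpoint value by at most $K/(8N^2)$. Hence $H(F)\le H_N+K/N$. ∎

## 5 Additional Examples

**Proof of Theorem 3.3.** Take $S=\{\pm1\}^N$, and in this proof let $\bar s=\frac1N\sum_is_i$. Let $P$ be even, convex and $1$-Lipschitz on $[-1,1]$, with $P(0)=0$. Put
$$
\Phi(s)=-\tfrac N2P(\bar s).
$$
Then $L\le1$, and every profile descends to one of the minimizers $\pm\mathbf 1$. Every walk between these passes through $\bar s=0$, so $h_\Phi(-\mathbf 1,\mathbf 1)=0$. It follows that $\Gamma=-m_f(-\mathbf 1,\mathbf 1)$.

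When all players use the same mixed strategy, $-f$ is the Bernstein polynomial of a symmetric convex function. It is therefore convex and smallest at the uniform strategy. For uniform $Y$, Jensen's inequality gives
$$
\Gamma\ge\tfrac N2\,\mathbb EP(\bar Y)\ge\tfrac N2P(\mathbb E|\bar Y|),\qquad
\mathbb E|\bar Y|=2^{-N}\binom N{N/2}\ge\frac1{\sqrt{2N}} .
$$

(a) Let $k=\min\{\kappa_0,\sqrt N\}$, and let $P'(y)$ be $ky/2$ truncated to $[-1,1]$. Second differences of $\Phi$ are at most $k/N$ in absolute value, so $\kappa\le k$. Since $P(1/\sqrt{2N})=k/(8N)$, we get $\Gamma\ge k/16$.

(b) Let $j$ be the largest odd integer not exceeding $\min\{d/2,\sqrt N\}$, so that $j\ge\frac16\min\{d,\sqrt N\}$. The Chebyshev polynomial $T_j$ satisfies
$$
|T_j(y)|=|\sin(j\arcsin y)|\le\min\{1,j|y|\},
$$
and $|T_j(y)|\ge2j|y|/\pi$ for $|y|\le1/j$. Define $P$ by $P''(y)=T_j(y)^2/(2jy^2)$ and $P(0)=P'(0)=0$. It has degree $2j\le d$, and $|P'|\le1$. Also $P(y)\ge jy^2/\pi^2$ for $|y|\le1/j$. Hence $\Gamma\ge j/(4\pi^2)\ge j/40$.

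(c) Take $P(y)=|y|$ and apply Stirling's formula. ∎

Some gain is the rule, and the gain can be almost the whole barrier.

**Proposition 5.1.** *If $\Phi$ is injective and $H_{\rm pure}>0$, then $\Gamma>0$.*

*Proof.* By (2), it suffices to show that $m_f(s,s^*)<h$ whenever $h:=h_\Phi(s,s^*)>\Phi(s)$. A shortest optimal walk has a unique highest profile $z$, which is not an endpoint. The steps into and out of $z$ are made by different players, since otherwise $z$ could be skipped. On the square spanned by these steps, $f=h-\alpha t-\alpha'u+ctu$ with $\alpha,\alpha'>0$. For small $\eta>0$, cutting the corner along $t+u=\eta$ gives a path strictly below $h$. ∎

**Proposition 5.2.** *For even $N$ and every integer $1\le w\le\sqrt N/12$, there is a game with $L=1$, $H_{\rm pure}=w$ and $H_{\rm mix}\le w\,e^{-N/(288w^2)}$.*

*Proof.* On $\{0,1\}^N$ put $k=\sum_is_i-N/2$. Let $\Phi=0$ for $k\le0$, and $\Phi=w-|k-w|$ for $k\ge0$. The pure equilibria are the plateau $k\le0$ and the minimizer $\mathbf 1$. So $H_{\rm pure}=w$ and $H_{\rm mix}=m_f(\mathbf 0,\mathbf 1)$.

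Let every player choose $1$ with probability $t$, and put $\eta=1/(24w)$. For $t\le\frac12-\eta$, Hoeffding's inequality gives $f\le we^{-2N\eta^2}$, which is the claimed bound. For $\frac12-\eta\le t<1$, the law $(p_k)$ of $k$ satisfies
$$
\frac{p_k}{p_{k+1}}=\frac{N/2+k+1}{N/2-k}\cdot\frac{1-t}{t}\le e^{3(2k+1)/N+5\eta}\qquad(0\le k<6w).
$$
Hence $p_k\le e^2p_{k'}\le8p_{k'}$ for $0\le k\le k'\le6w$. Summed over $k$, the positive values of $\Phi$ total $w^2$, and the values on $2w<k\le6w$ total at most $-8w^2$. So $f\le0$ in this range of $t$. ∎

## 6 Conclusion

In a generic potential game with a barrier, LMWU is exponentially faster in $\beta$ than log-linear learning at the same temperature. The gain in the exponent is at most ten times the sensitivity, however large the game, and this order is attained. For potentials of degree $d$ we have a dimension-free bound $O(d^2L)$ and examples of order $dL$. We do not know whether $O(dL)$ always holds.

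## Appendix A: Calculus on Subcubes

We use the Schur test: a matrix whose absolute row and column sums are at most $c$ has operator norm at most $c$.

Fix $z,b\in S$. For $\omega\in\{0,1\}^N$, let $\phi(\omega)$ be the value of $\Phi$ when player $i$ uses $z_i$ if $\omega_i=0$ and $b_i$ if $\omega_i=1$. Write $\partial_ig=g|_{\omega_i=1}-g|_{\omega_i=0}$, so that $\partial_i\partial_ig=0$. Applying the definition of $\kappa$ to the profile of $\omega$ and its opposite vertex gives
$$
\sum_j|\partial_i\partial_j\phi(\omega)|\le\kappa,\qquad\text{hence}\qquad\sum_{i,j}p_ip_j|\partial_i\partial_j\phi(\omega)|\le\kappa\|p\|_2^2 \tag{4}
$$
for $p\in[0,1]^N$. For $u\in[0,1]$, let $E^u$ denote expectation over independent $\omega_i\sim\mathrm{Bernoulli}(up_i)$. Then
$$
\frac d{du}E^ug=\sum_jp_j\,E^u\partial_jg. \tag{5}
$$

**Lemma A.1.** *Let $z\in S$, $x\in X$ and $Y\sim x$. Put $p_i=\Pr(Y_i\ne z_i)$ and $\delta_i=D_i^{Y_i}\Phi(z)$. Then*
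$$
f(x)\le\Phi(z)+\sum_i\mathbb E\delta_i+\frac\kappa2\|p\|_2^2,\qquad
\mathcal E_x(\Phi)\le L\Big(\sum_i\mathbb E|\delta_i|+\kappa\|p\|_2^2\Big).
$$

*Proof.* Draw the $b_i$ independently from the law of $Y_i$ given $Y_i\ne z_i$, taking $b_i=z_i$ if $p_i=0$. Under $E^1$, averaged over $b$, the profile of $\omega$ has the law of $Y$.

By (4) and (5), $|\frac{d^2}{du^2}E^u\phi|\le\kappa\|p\|_2^2$. Taylor's formula at $u=0$, averaged over $b$, gives the first inequality.

For the second, use
$$
\mathbb E\operatorname{Var}_i\Phi\le\mathbb E\big(\Phi(Y)-\Phi(z_i,Y_{-i})\big)^2\le L\,p_i\,\mathbb E_bE^1|\partial_i\phi| .
$$
Apply (4) and (5) to $g=\sum_ip_i|\partial_i\phi|$. This gives $E^1g\le g(0)+\kappa\|p\|_2^2$, and $\mathbb E_bg(0)=\sum_i\mathbb E|\delta_i|$. ∎

## Appendix B: Missing Proofs

### B.1 Proof of Lemma 3.4 and Theorem 3.2(c)

Let $h=h_F(s,s')$. We may assume $h>F(s)\vee F(s')$. Let $A$ be the component of $s$ in the graph induced on $\{F<h\}$, so that $s'\notin A$. Define the *signed depth*
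$$
G=(h-F)_+\ \text{ on }A,\qquad G=-(h-F)_+\ \text{ off }A .
$$
Two adjacent profiles with $F<h$ lie on the same side of $A$. Therefore $|G(z)-G(z')|\le|F(z)-F(z')|$ for all adjacent $z,z'$, and $\mathcal E_x(G)\le\mathcal E_x(F)$. By the Efron–Stein inequality,
$$
\mathbb E_xG=0\quad\Longrightarrow\quad h-\mathbb E_xF\le\mathbb E_x|G|\le\sqrt{\mathcal E_x(F)}. \tag{6}
$$
Since $G(s)>0>G(s')$, some $x\in\gamma$ has $\mathbb E_xG=0$. This proves the lemma.

For the second bound in (c), take $F=\Phi$ and scale so that $L=1$. At the point $x$ just found, $G(Y)$ is the sum of its $N$ Doob martingale differences. Each has conditional range at most $1$, hence conditional variance at most $1/4$.

The function $\psi(y)=\sqrt{y^2+N^{2/3}}$ satisfies $\psi''\ge0$ and $|\psi'''|\le3N^{-2/3}$. Following Lindeberg, replace the differences from last to first by independent $\mathcal N(0,1/4)$ variables. In each replacement the first-order terms vanish, the second-order term does not decrease, and the remainder is $O(N^{-2/3})$. With $Z$ standard normal,
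$$
\mathbb E_x|G|\le\mathbb E\psi\big(\tfrac12\sqrt NZ\big)+O(N^{1/3})\le\sqrt{N/2\pi}+O(N^{1/3}).
$$
Substituting this into (6) finishes the proof. ∎

### B.2 Proof of Lemma 3.5

The bound on $\kappa$ follows an argument of Nisan and Szegedy (1994). On any subcube, $g=\partial_i\phi$ has degree at most $d-1$, and $|g|\le L$. Let $p$ be the indicator of $\{j:\partial_jg(0)>0\}$. Then $u\mapsto E^ug$ is a polynomial of degree at most $d-1$, bounded by $L$ on $[0,1]$. By Markov's inequality for polynomials, its derivative at $0$ is at most $2(d-1)^2L$. By (5), this derivative is $\sum_j(\partial_jg(0))_+$. The negative parts are bounded in the same way, so $\kappa\le4(d-1)^2L$.

For the reduction, descend from $s,s'$ to pure equilibria $\hat s,\hat s'$. Then
$$
h_\Phi(s,s')\le\Phi(s)\vee\Phi(s')\vee h_\Phi(\hat s,\hat s'),\qquad
\Phi(s)\vee\Phi(s')\vee m_f(\hat s,\hat s')\le m_f(s,s').
$$
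So we may assume that $s$ and $s'$ are pure equilibria.

Next, (4) and (5) with $p=(1,\dots,1)$ give $|\partial_i\phi(\mathbf 1)-\partial_i\phi(\mathbf 0)|\le\kappa$ on every subcube. Thus, for fixed $a,a'\in S_i$, the difference $\Phi(a',z_{-i})-\Phi(a,z_{-i})$ varies by at most $\kappa$ as $z_{-i}$ varies. If it exceeds $\kappa$ somewhere, it is positive everywhere, and $a'$ is strictly dominated.

In that case neither $s$ nor $s'$ uses $a'$. Transferring all weight from $a'$ to $a$ maps paths to paths and walks to walks (after removing repetitions), and does not increase $f$. So deleting $a'$ changes neither level. It also does not increase the sensitivity. Repeat until $L\le\kappa$. ∎

### B.3 Proof of Lemma 3.6

If $\kappa=0$, then $\Phi$ is constant. Otherwise normalize so that $\kappa=1$ and $h_\Phi(s,s')=0$. Suppose, for a contradiction, that $\Psi<-6$ along some walk from $s$ to $s'$. Since $R$ vanishes at equilibria, $\Phi(s)$ and $\Phi(s')$ are negative. Let $G$ be the signed depth of $\Phi$ from Section B.1.

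**Step 1: a balanced point near the walk.** For each $z$, choose best responses $b_i(z)$. Define $Q(z)\in X$ by letting player $i$ switch from $z_i$ to $b_i(z)$ with probability $r_i(z)\le1$. This is a variant of the map of Nash (1951).

Since $Q$ fixes $s$ and $s'$, the quantity $\mathbb E_{Q(z)}G$ changes sign along the walk. So there are adjacent $z,z'$ on the walk and $t\in[0,1]$ such that
$$
x=(1-t)Q(z)+tQ(z')\in X\qquad\text{satisfies}\qquad\mathbb E_xG=0 .
$$
Exchanging $z$ and $z'$ if necessary, assume $t\le\frac12$. By (6),
$$
0\le f(x)+\sqrt{\mathcal E_x(\Phi)}. \tag{7}
$$

**Step 2: expansion around $z$.** Let $k$ be the player in which $z$ and $z'$ differ. Write $r_i,b_i$ for the values at $z$, and $r_i',b_i'$ for those at $z'$. For $i\ne k$, put
$$
e_i=\big|D_k^{z_k'}D_i^{b_i}\Phi(z)\big|,\qquad e_i'=\big|D_k^{z_k'}D_i^{b_i'}\Phi(z)\big|,\qquad q_i=(1-t)r_i^2+t\,r_i'^2 ,
$$
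and let $q=\sum_{i\ne k}q_i$. The sensitivity bound gives $\sum e_i\le1$ and $\sum e_i'\le1$. We also have
$$
D_i^{b_i}\Phi(z)=-r_i,\qquad\big|D_i^{b_i'}\Phi(z)+r_i'\big|=e_i',\qquad r_i'\ge r_i-e_i .
$$
In the notation of Lemma A.1, it follows that for $i\ne k$,
$$
\mathbb E\delta_i\le-q_i+te_i',\qquad\mathbb E|\delta_i|\le q_i+te_i',\qquad p_i^2\le q_i .
$$
For player $k$ we have $\mathbb E\delta_k\le t$, $\mathbb E|\delta_k|\le1$ and $p_k\le1$. Lemma A.1 now gives
$$
f(x)\le\Phi(z)-\frac q2+\frac32,\qquad\mathcal E_x(\Phi)\le2(q+2). \tag{8}
$$

**Step 3: conclusion.** For $i\ne k$, we have $r_i^2-q_i=t(r_i^2-r_i'^2)\le2te_i\le e_i$. Since $r_k\le1$, this gives $R(z)\le y:=\sqrt{q+2}$. By (7) and (8),
$$
\Psi(z)\ge\frac{y^2}2-\frac52-(1+\sqrt2)\,y\ge-4-\sqrt2>-6 ,
$$
a contradiction. ∎

### B.4 Proof of Lemma 3.7

We first show that $R$ fluctuates little. Bounding the variation of a gradient norm by a matrix of second differences is a standard device in higher-order concentration (Bobkov, Götze, and Sambale 2019).

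Fix $z,c\in S$ with $R(z)>0$. Put $z^j=(c_j,z_{-j})$, and let $b_i$ be a best response at $z$. Define
$$
M_{ij}=\big|D_j^{c_j}D_i^{b_i}\Phi(z)\big|\quad(i\ne j),\qquad M_{jj}=L .
$$
Apply the definition of sensitivity with the profiles $(b_i,c_{-i})$ and $(c_j,b_{-j})$. All row and column sums of $M$ are then at most $\kappa+L\le2\kappa$.

We have $r_i(z^j)\ge r_i(z)-M_{ij}$ for all $i,j$. For $i\ne j$ this holds because player $i$ can still deviate to $b_i$. For $i=j$ it holds because $r_j(z)\le L$. With the nonnegative unit vector $w=r(z)/R(z)$, we obtain
$$
R(z^j)\ge\langle w,r(z^j)\rangle\ge R(z)-(M^\top w)_j .
$$
By the Schur test, $\sum_j(R(z)-R(z^j))_+^2\le4\kappa^2$. This also holds when $R(z)=0$. Taking $z=Y$ and $c=Y'$ gives
$$
\operatorname{Var}_xR\le\mathcal E_x(R)\le4\kappa^2 .
$$

Next, $\Phi-r_i$ does not depend on the action of player $i$. Hence $\operatorname{Var}_i\Phi=\operatorname{Var}_ir_i$, and $\mathcal E_x(\Phi)\le\mathbb E_xR^2$. Therefore
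$$
\sqrt{\mathcal E_x(\Psi)}\le\sqrt{\mathbb E_xR^2}+2\kappa\le\mathbb E_xR+4\kappa .
$$
Adding $\mathbb E_x\Psi=f(x)-\mathbb E_xR$ proves the lemma. ∎

### B.5 Proof of Lemma 3.8

For $x\in X$, let $V_x$ be the tangent space of the open face containing $x$, with the Shahshahani inner product. It is the orthogonal sum of the tangent spaces of the individual players. We regard ordinary Hessians as quadratic forms on $V_x$, and take eigenvalues and traces with respect to this inner product.

**Step 1: the eigenvalues of $\nabla^2f$ lie in $[-dL/2,\,dL/2]$.** Choose a unit tangent vector $\xi_j$ for each player whose strategy is not pure. Fix one such player $i$, and put $g(y_{-i})=\sum_a\xi_{ia}f(a,y_{-i})$. Since $\sum_a\xi_{ia}=0$ and $\|\xi_i\|_1\le1$, we have $|g|\le L/2$.

Keep the pure players fixed. Move the other players simultaneously along the Shahshahani great circles
$$
y_{ja}(\theta)=\Big(\sqrt{x_{ja}}\cos\frac\theta2\pm_j\frac{\xi_{ja}}{\sqrt{x_{ja}}}\sin\frac\theta2\Big)^2\qquad(x_{ja}>0),
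$$
with arbitrary signs $\pm_j$. Each curve stays in $\Delta_j$, is a trigonometric polynomial of degree one in $\theta$, and has initial velocity $\pm_j\xi_j$.

Each term of $g$ involves at most $d-1$ players, so $g(y(\theta))$ is a trigonometric polynomial of degree at most $d-1$. Bernstein's inequality bounds its derivative by $(d-1)L/2$. Choosing the signs suitably gives
$$
\sum_{j\ne i}\big|\nabla^2f(x)[\xi_i,\xi_j]\big|\le(d-1)L/2 .
$$
The diagonal terms vanish because $f$ is affine in each player. Every vector in $V_x$ is a combination of some such $\xi_j$, so the Schur test proves the claim.

**Step 2: points of index at most one.** Let $F_\epsilon=f+\ell+\epsilon v$, with $\ell$ linear. The form $\nabla^2f$ has zero diagonal blocks, so its trace is zero. The form $\nabla^2v[\xi,\xi]=-2\|\xi\|_2^2$ has eigenvalues at least $-2$, and its trace is
$$
-2\sum_i\operatorname{tr}\big(\operatorname{diag}(x_i)-x_ix_i^\top\big)=-2v(x).
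$$
Suppose $\nabla^2F_\epsilon$ has at most one negative eigenvalue on $V_x$. By Step 1, its trace $-2\epsilon v(x)$ is then at least $-dL/2-2\epsilon$. Since also $v\le N$,
$$
v(x)\le1+\min\Big\{N,\ \frac{dL}{4\epsilon}\Big\}. \tag{9}
$$

**Step 3: mountain passes.** Call $x$ *critical* for a smooth function $F$ if $dF$ vanishes on $V_x$. Every vertex is critical. Call a critical point *nondegenerate* if $\nabla^2F$ is nonsingular on $V_x$ and $\partial F/\partial x_{ia}\ne\partial F/\partial x_{ib}$ whenever $x_{ia}=0<x_{ib}$. Its *index* is the number of negative eigenvalues on $V_x$.

We use Morse theory with inequality constraints (Jongen, Jonker, and Twilt 2000, Chapter 3). If all critical points are nondegenerate, there are finitely many. As $c$ increases, $\{F\le c\}$ then changes, up to homotopy, only by the attachment of a $k$-cell at each Karush–Kuhn–Tucker point of index $k$. Only $1$-cells join components. So $m_F(s,s')$ is the value of $F$ at a critical point of index at most one, possibly $s$ or $s'$.

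For fixed $\epsilon$, all critical points of $F_\epsilon$ are nondegenerate for almost every $\ell$. Indeed, Sard's theorem on each face gives the Hessian condition. The remaining condition excludes countably many values of each coefficient $\ell_{ia}$ outside that face. By Fubini's theorem, we may fix an arbitrarily small $\ell$ for which nondegeneracy holds at almost every $\epsilon>0$.

**Step 4: differentiation of the level.** As in the monotonicity method of Struwe (1988), consider $\mu(\epsilon)=m_{F_\epsilon}(s,s')$. This function is $N$-Lipschitz. Let $\epsilon_0>0$ be a nondegenerate parameter at which $\mu$ is differentiable.

By the implicit function theorem, the critical points of $F_{\epsilon_0}$ extend to smooth branches $x(\epsilon)$, each with constant face and index. There are no other critical points for $\epsilon$ near $\epsilon_0$. To see this, note that a limit of critical points in a fixed open face is critical, and the second nondegeneracy condition forces it to lie in that same face.

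Along each branch, $\frac d{d\epsilon}F_\epsilon(x(\epsilon))=v(x(\epsilon))$. By Step 3, a single branch of index at most one realizes $\mu$ along a sequence of parameters converging to $\epsilon_0$. So $\mu'(\epsilon_0)$ obeys the bound (9). Integrating gives
$$
\mu(\epsilon)-\mu(0)\le\epsilon+\int_0^\epsilon\min\Big\{N,\frac{dL}{4t}\Big\}\,dt\le\epsilon+\frac{dL}4\Big(1+\log_+\frac{4N\epsilon}{dL}\Big).
$$
Levels are continuous in the uniform norm, so we may let $\ell\to0$. ∎

### B.6 Proof of Proposition 3.1

**Log-linear learning.** The Dirichlet form is $\mathcal D(g)=\frac1N\sum_i\mathbb E_\pi\operatorname{Var}_\pi(g\mid s_{-i})$. For adjacent $z,z'$, it satisfies
$$
\min\{\pi(z),\pi(z')\}\,(g(z)-g(z'))^2\le2N\mathcal D(g).
$$
Following an optimal walk without repetitions from each $s$ to $s^*$ gives
$$
\operatorname{Var}_\pi g\le\sum_s\pi(s)(g(s)-g(s^*))^2\le2N|S|^3e^{\beta H_{\rm pure}}\mathcal D(g).
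$$

For the lower bound, suppose $H_{\rm pure}>0$ and let $s$ attain it in (2). Let $A$ be the component of $s$ in $\{\Phi<h_\Phi(s,s^*)\}$. Then $\operatorname{Var}_\pi1_A\ge\pi(s)/2$, while $\mathcal D(1_A)\le|S|e^{-\beta H_{\rm pure}}\pi(s)$. If $H_{\rm pure}=0$, use $\mathcal D\le\operatorname{Var}_\pi$. The claim follows because $\log|S|\le n$.

**LMWU.** Put $\Xi=n+\beta\Lambda$ and $H=H(F)$. Let $\lesssim$ hide factors $\Xi^{Cn}$. The change of variables $y_{ia}=\sqrt{x_{ia}}/\sum_b\sqrt{x_{ib}}$ is a radial projection of a spherical orthant in each factor. It maps the Shahshahani $X$ onto the Euclidean $X$, with bi-Lipschitz constant $O(\sqrt n)$. We may therefore work with Euclidean gradients and normalized Lebesgue measure.

Choose $r=\Xi^{-C}$ so that $\beta F$ oscillates by at most $\frac12$ on balls of radius $3r$. All balls are centered in $X$ and intersected with $X$. By convexity, each ball of radius $r/4$ has measure $\gtrsim1$.

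Take a maximal $r$-separated set $\{y_k\}$ containing a minimizer $y_*$. It has $\lesssim1$ points. Let $B_k$ be the ball of radius $3r$ around $y_k$. A nearly optimal path from $y_k$ to $y_*$ yields a chain of distinct balls from $B_k$ to $B_*$, on all of which $\beta F\le\beta F(y_k)+\beta H+1$. Consecutive balls share a ball of radius $r$.

Apply along the chain the Payne–Weinberger inequality $\int_B(g-g_B)^2\le\operatorname{diam}(B)^2\int_B|\nabla g|^2$, valid for convex $B$ (Bebendorf 2003). Here $g_B$ is the mean of $g$ on $B$. This gives
$$
\int_{B_k}(g-g_{B_*})^2e^{-\beta F}\lesssim e^{\beta H}\int_X|\nabla g|^2e^{-\beta F}.
$$
Summing over $k$ proves the upper bound.

For the lower bound, first suppose $\beta H\ge2$. Choose $y$ with $m:=m_F(y,y_*)=F(y)+H$, and let $U$ be the component of $y$ in $\{F<m\}$. Take $g=1_U\min\{1,\beta(m-F)\}$. This function equals $1$ on the $r$-ball around $y$ and $0$ on the $r$-ball around $y_*$. Its gradient is $\lesssim1$ and is supported where $\beta F\ge\beta m-1$. Hence $\tau_{\rm LMWU}\gtrsim e^{\beta H}$.

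If $\beta H<2$, take $g$ to be the distance to $y_*$. The density of $\nu$ is $\gtrsim1$ on $B_*$, so $\operatorname{Var}_\nu g\gtrsim1$, while $|\nabla g|\le1$. ∎
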